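# Testing and grouping in generalized additive models with more parameters than observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a generalized additive model in $d$ regressors with all interactions up to a fixed order $r\ge2$, without sparsity. Estimating it consistently needs more than order $d^r$ observations. We show that its structure can be learned from far fewer, even when the link is nonlinear. The link is known, and its inverse is smooth and increasing with bounded derivatives, as for logit and probit. The components have Sobolev smoothness $s>3r/4$ and bounded total norm. The design density is known and bounded away from zero and infinity, uniformly in $d$. If the error variance is bounded, every linear hypothesis on the index can be tested at separation $(d^{r/2}/n)^{2s/(4s+r)}$. This rate is minimax for testing additivity. If all error moments are bounded, the interaction across every grouping of the regressors can be estimated simultaneously at the minimax rate $(d^{(r+1)/2}/n)^{2s/(4s+r)}$. Both rates are exact up to constants, jointly in $n$ and $d$, and equal those for the identity link.

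*MSC:* primary 62G10; 62G08; secondary 62C20; 62H30

*Keywords:* Generalized additive models; Interaction; Link function; Marginal integration; Minimax testing; Separability

## 1. Introduction

Additive structure makes nonparametric regression estimable and gives it an economic interpretation. For binary and other limited responses, this structure is imposed after transforming $m(x)=E(Y\mid X=x)$ by a known link $G$. Allowing interactions up to order $r$ gives

$$\eta(x):=G\{m(x)\}=\sum_{S\subset\{1,\dots,d\},\ |S|\le r}\eta_S(x_S).\tag{1}$$

For fixed $d$, estimation in such models is well understood (Stone, 1986, 1994; Linton and Härdle, 1996; Horowitz and Mammen, 2004). Often one first wants to know whether the index $\eta$ is additive, or whether the regressors fall into disjoint groups $A_1,\dots,A_q$ with

$$G\{m(x)\}=g_1(x_{A_1})+\dots+g_q(x_{A_q}).\tag{2}$$

Yang, Sperlich and Härdle (2003) developed component tests under a nontrivial link and raised the problem of finding the groups in (2). They proposed to solve it by testing the interactions one at a time. Their procedure, like that of Gozalo and Linton (2001), applies $G$ to a consistent pilot estimate of $m$. But (1) has order $d^r$ components, and no such pilot exists when $n\le d^r$.

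With the identity link a pilot is unnecessary. Squared norms of components can be estimated without bias, and testing needs only the square root of the number of parameters. See Ingster and Sapatinas (2009) for interaction models with uniform design, and Ingster, Tsybakov and Verzelen (2010) for linear models. Comminges and Dalalyan (2013) treat composite hypotheses. A nonlinear link defeats this approach. If $\eta$ satisfies (2), then $m$ generally has interactions of all orders across the groups. Removing them seems to require the function that cannot be estimated.

The closest results with a link concern a linear index. Kong and Valiant (2018) estimate the signal strength in logistic regression with isotropic Gaussian design from order $\sqrt d$ observations. Chen, Liu and Mukherjee (2024) treat general links when $d$ is proportional to $n$. Both use Stein's identity, by which $E(YX)$ determines the coefficient vector up to one scalar. There is no such proportionality in (1). General bias corrections, such as that of Lin et al. (2024), need fewer parameters than observations. Group structure has been studied without a link by Pan and Zhu (2017), and from chosen function evaluations by Bogdanov and Wang (2020).

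We show that the link costs only a constant factor, for every order $r$. The assumptions are a smooth link, smoothness $s>3r/4$, and a known design density that is bounded above and below. At fixed accuracy the sample sizes are as follows.

| Task | Order of the sample size |
|---|---|
| Test additivity | $d^{r/2}$, necessary and sufficient |
| Find large, well-connected groups, up to a small fraction of errors | $d^{(r+1)/2}$, necessary and sufficient |
| Detect one pairwise interaction of average size | at least $d^{(r+2)/2}$ |
| Estimate $\eta$ | at least $d^r$ |

The first two lines also hold for independent regressors with unknown continuous distributions. For the second-order model of Yang et al., additivity can thus be tested with $n\asymp d$ and the groups found with $n\asymp d^{3/2}$. Testing single interactions needs $n\gtrsim d^2$.

Section 2 constructs the basic estimator, and Section 3 discusses the assumptions. Section 4 treats testing and grouping. Lower bounds are in Section 5 and proofs in the appendix.

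## 2. Estimation of the index function

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample from (1), with $X_i\in[0,1]^d$ and $d\ge r\ge2$. Inner products and the norms $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_p$ refer to Lebesgue measure. Let $I_\alpha$ denote integration over $x_\alpha$. Each $f\in L^2$ is the orthogonal sum of its marginal integration components

$$f_S=\prod_{\alpha\in S}(1-I_\alpha)\prod_{\alpha\notin S}I_\alpha f .$$

Let $\mathcal H_R$ consist of those $f$ with $f_S=0$ for $|S|>R$, and let $\Pi_R$ be the projection onto it. Put

$$\|f\|_{(s)}^2=\sum_S\|f_S\|^2_{H^s([0,1]^S)},\qquad \|f\|_*^2=\sum_S\|f_S\|_\infty^2,$$

where $H^s$ is the usual Sobolev space. We make the following assumptions.

**(A1)** The inverse link $\Lambda=G^{-1}$ is infinitely differentiable on $\mathbb R$, $\Lambda'>0$, and each derivative of order at least one is bounded.

**(A2)** $\eta\in\mathcal H_r$ and $\|\eta\|_{(s)}\le L$, where $s>3r/4$.

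**(A3)** The density $\varphi$ of $X$ is known, and $c_0^{-1}\le\varphi\le c_0$.

**(A4)** $E(|Y-m(X)|^p\mid X)\le\sigma_p^p$ for every $p\ge2$.

Only $p=2$ is used in Theorems 1 and 2. Assumption (A1) covers the identity, logit, probit and complementary log-log links. Constants $c,C$ may depend on $r,s,L,\Lambda,c_0$ and the $\sigma_p$, but never on $n$, $d$ or the resolution $K$ introduced next.

For $K$ a power of two, divide $[0,1]$ into $K$ equal intervals. Let $V_K\subset\mathcal H_r$ consist of the functions that are, in each variable, polynomials of degree less than $s$ on each interval. Then $V_K=\bigoplus_{|S|\le r}V_{K,S}$ with $\dim V_{K,S}\le CK^r$. The projection $P_K$ onto $V_K$ acts componentwise. For $f\in\mathcal H_r$ and $v\in V_K$,

$$\|f-P_Kf\|\le CK^{-s}\|f\|_{(s)},\qquad \|v\|_*\le CK^{r/2}\|v\|,\qquad \|f\|_*+\|P_Kf\|_*\le C\|f\|_{(s)}.\tag{3}$$

The first two bounds are the standard direct and inverse estimates (Dupont and Scott, 1980), summed over $S$. The third follows from them by dyadic telescoping, since $s>r/2$.

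With an orthonormal basis $(e_a)$ of $V_K$, define

$$Z_i=\frac{Y_i}{\varphi(X_i)}\sum_a e_a(X_i)\,e_a\in V_K,\qquad \theta=EZ_i=P_Km .$$

Our first step is to recover $\eta$ from $\theta$ by a polynomial. Call a map *admissible* if it is built from its arguments and constants by finitely many linear combinations, pointwise products, and projections $\Pi_R$ or $P_k$. Such a map is polynomial. In contrast, $\Lambda(\zeta)$ denotes the composition $\Lambda\circ\zeta$. Fix

$$\epsilon=\frac{s-3r/4}{10r+8},\qquad \varrho_k=k^{-r/2-\epsilon}.$$

**Lemma 1.** *Under (A1) there is a constant $K_0$ with the following property. For every $K\ge K_0$ there is an admissible $\Phi:V_K\to V_K$, of degree at most $CK^\epsilon$, such that*

$$\|\Phi\{P_K\Lambda(\zeta)+e\}-\zeta\|\le C(K^{-s}+\|e\|)$$

*for all $\zeta\in\mathcal H_r$ with $\|\zeta\|_{(s)}\le2L$ and all $e\in V_K$ with $\|e\|\le\varrho_K$.*

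Write $\Phi(\theta)=\sum_j\Phi_j[\theta,\dots,\theta]$ with symmetric $j$-linear maps $\Phi_j$. Our estimator is

$$\hat\eta=\sum_j\frac{(n-j)!}{n!}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}\Phi_j[Z_{i_1},\dots,Z_{i_j}].\tag{4}$$

We enlarge $K_0$ when convenient and set $\hat\eta=0$ for $K<K_0$. Unbiased estimation of an approximating polynomial is an idea of Lepski, Nemirovski and Spokoiny (1999). What is new is the following variance bound, in which HS denotes the Hilbert–Schmidt norm.

**Theorem 1.** *Assume (A1)–(A4) and $n\ge d^{r/2}K^{2s+r/2}$. Then $\hat\eta=\bar\eta+\xi_1+\xi_2$, where $\bar\eta=E\hat\eta$ and:*

1. *$\|\bar\eta-\eta\|\le CK^{-s}$;*
2. *$\xi_1=T_1(n^{-1}\sum_iZ_i-\theta)$ for a nonrandom linear map with $\|T_1\|_{\rm op}\le C$;*
3. *$\xi_2$ is uncorrelated with $\xi_1$, and its covariance satisfies $\|\Sigma_2\|_{\rm HS}\le Cd^rK^{2s+r}/n^2$.*

*In particular, the covariance $\Sigma$ of $\hat\eta$ satisfies*

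$$\|\Sigma\|_{\rm HS}\le C(dK)^{r/2}/n.\tag{5}$$

The estimator need not be consistent. But (5) is the bound one would have if $\eta$ itself were observed in white noise of level $n^{-1/2}$. The noise therefore cancels in inner products of independent copies of $\hat\eta$.

The reason is a symmetry. For a general smooth functional of a $D$-dimensional mean, the $j$th-order term can have variance $D^{j-1}/n^j$, so controlling all orders requires $D\lesssim n$. For an admissible map, derivatives are small unless their regressors occur in pairs. This replaces $D^{j-1}$ by roughly $D^{j/2}$.

## 3. Discussion of extensions

The main restriction is (A3). Its bounds are uniform in $d$, so the regressors are close to independent. Some knowledge of the design is needed already in linear regression (Verzelen and Gassiat, 2018). However, the proof of Theorem 1 uses only two properties of the $Z_i$:

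$$\|EZ_i-P_Km\|\le K^{-s},\qquad E\langle Z_i,v\rangle^2\le C\|v\|^2\quad(v\in V_K).\tag{6}$$

Thus $\varphi$ may be replaced by an independent estimate $\hat\varphi\ge c_0^{-1}$ with $\|m(\varphi/\hat\varphi-1)\|\le K^{-s}$.

Next, suppose the regressors are independent with unknown continuous distribution functions $F_\alpha$, and write the model in terms of $U_\alpha=F_\alpha(X_\alpha)$. Compute the empirical distribution functions $\hat F_\alpha$ from $n$ further observations. Almost surely, $\hat U=(\hat F_\alpha(X_\alpha))_\alpha$ equals $h(U)$ for a coordinatewise map $h$.

**Lemma 2.** *Fix $K$ and $\tau>0$. If $n\ge C_{K,\tau}\,d$, then with probability at least $1-\tau$ every $v\in V_K$ satisfies*

$$v\circ h\in\mathcal H_r,\qquad \|v\circ h\|_*\le C_K\|v\|,\qquad\|v\circ h-v\|\le\tau\|v\| .$$

For small $\tau$, this gives (6) for $Z_i=Y_i\sum_ae_a(\hat U_i)e_a$.

We do not treat general unknown designs, the logarithmic link, or adaptation to $s$ and $L$. For fixed $K$, (4) can be computed in time polynomial in $n$ and $d$, but the exponent is large. Our results concern what is statistically possible, and we make no claim about small samples.

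## 4. Hypothesis testing and grouping

Let $\mathcal N$ be any closed subspace of $L^2$, and consider $\mathrm H_0:\eta\in\mathcal N$. This covers additivity, any given grouping (2), irrelevance of a set of regressors, and the polynomial hypotheses $\partial_\alpha^\nu\eta=0$ of Yang et al. (2003).

Compute $\hat\eta'$ and $\hat\eta''$ from the two halves of the sample. Use the largest $K$ with $\lfloor n/2\rfloor\ge d^{r/2}K^{2s+r/2}$, or zero estimates if there is none. With $Q$ the projection onto $\mathcal N^\perp$, put

$$\hat D=\langle Q\hat\eta',Q\hat\eta''\rangle_+^{1/2},\qquad \delta_n=\min\{1,(d^{r/2}/n)^{2s/(4s+r)}\}.$$

**Theorem 2.** *Under (A1)–(A4), for every $\mathcal N$,*

$$E\{\hat D-\operatorname{dist}(\eta,\mathcal N)\}^2\le C^2\delta_n^2 .$$

*The test that rejects when $\hat D>C\delta_n/\sqrt a$ has level at most $a$. Its power is at least $1-a$ whenever $\operatorname{dist}(\eta,\mathcal N)>2C\delta_n/\sqrt a$.*

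We now turn to unknown groups. Let

$$W_{\alpha\beta}=\sum_{S\supset\{\alpha,\beta\}}\|\eta_S\|^2$$

be the total interaction index (Liu and Owen, 2006; Fruth et al., 2014). For a partition $\mathcal A$ of the regressors, let $\Delta(\mathcal A)^2$ be the sum of $W_{\alpha\beta}$ over the pairs that $\mathcal A$ separates. It lies between $1$ and $\binom r2$ times the squared distance of $\eta$ from model (2).

Use now the largest $K$ with $\lfloor n/2\rfloor\ge d^{(r+1)/2}K^{2s+r/2}$, and put

$$\hat W_{\alpha\beta}=\sum_{S\supset\{\alpha,\beta\}}\langle\hat\eta'_S,\hat\eta''_S\rangle,\qquad \tilde\delta_n=\min\{1,(d^{(r+1)/2}/n)^{2s/(4s+r)}\}.$$

Let $\hat\Delta(\mathcal A)^2$ be the positive part of the corresponding sum of the $\hat W_{\alpha\beta}$.

Groups are identifiable only if they do not split further. Call a group $A$ *$\gamma$-cohesive* if

$$\sum_{\alpha\in B,\ \beta\in A\setminus B}W_{\alpha\beta}\ge\gamma^2|B|/d\qquad\text{for all }B\subset A\text{ with }|B|\le|A|/2 .$$

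**Theorem 3.** *Under (A1)–(A4), with the maximum over all partitions,*

$$E\max_{\mathcal A}|\hat\Delta(\mathcal A)-\Delta(\mathcal A)|\le C\tilde\delta_n.\tag{7}$$

*Suppose further that (2) holds with $q$ groups, each $\gamma$-cohesive and of size at least $\kappa d$, where $q$ and $\kappa$ are known. Let $\hat{\mathcal A}$ minimize $\hat\Delta$ over the partitions into $q$ sets of size at least $\kappa d$. Then the expected fraction of misplaced regressors, after relabelling, is at most $C\tilde\delta_n/(\gamma\sqrt\kappa)$.*

**Corollary 1.** *Replace (A3) by independence of the regressors, with unknown continuous distributions as in Section 3. For every $\tau>0$ there are a fixed $K$ and a constant $C_\tau$ such that:*

- *if $n\ge C_\tau d^{r/2}$, then $|\hat D-\operatorname{dist}(\eta,\mathcal N)|\le\tau$ with probability at least $1-\tau$;*
- *if $n\ge C_\tau d^{(r+1)/2}$, then $\max_{\mathcal A}|\hat\Delta-\Delta|\le\tau$ with probability at least $1-\tau$.*

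## 5. Lower bounds

**Theorem 4.** *Fix a link satisfying (A1). Consider all laws with uniform design that satisfy (A2) and (A4), where $\sigma_p\ge2\sqrt p$. There are constants $c>0$ and $d_0$ such that the following statements hold.*

1. *Take any grouping with no group larger than $2d/3$; additivity is an example. For every test of (2) against distance at least $c\delta_n$, the two worst-case error probabilities sum to at least $1/2$.*
2. *If $d\ge d_0$, every procedure misplaces at least $d/4$ regressors with probability at least $1/2$, under some law with two $c\tilde\delta_n$-cohesive groups of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. For all $d\ge r$, every estimator of $\Delta$ has worst-case risk at least $c\tilde\delta_n$ in the sense of (7).*
3. *Let $d\to\infty$ and $n=o(d^{(r+2)/2})$. For every test of $W_{12}=0$ against $W_{12}\ge c/d^2$, the worst-case error probabilities eventually sum to at least $1/2$. This remains true among laws with two known $c$-cohesive groups of the sizes above.*
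4. *Every estimator of $\eta$ has worst-case expected $L^2$ error at least $c\min\{1,(d^r/n)^{s/(2s+r)}\}$.*

*For the logit and probit links, all four statements hold within the subclass of binary responses.*

By (A2), the average of the $W_{\alpha\beta}$ is $O(d^{-2})$. Hence, for $d^{(r+1)/2}\ll n\ll d^{(r+2)/2}$, the groups can be found although an interaction of average size cannot be detected.

## Appendix

We use two classical facts (DeVore and Lorentz, 1993).

- *Markov's inequality.* A polynomial of degree $J$ satisfies $\sup|p'|\le(J^2/\rho)\sup|p|$ on $[-\rho,\rho]$. By duality this extends to Hilbert-valued polynomials.
- *Jackson's theorem.* For $N>k$, a function $\Psi$ is approximated uniformly on $[-b,b]$ by a polynomial of degree $N$ to within $C_k(b/N)^k\sup|\Psi^{(k)}|$.

**Lemma A.1.** *If $\zeta\in\mathcal H_r$ and $v\in\mathcal H_R$ with $R\ge1$, then $\zeta v\in\mathcal H_{R+r}$ and $\|\zeta v\|\le CR^{r/2}\|\zeta\|_*\|v\|$.*

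**Proof.** The first claim is clear. Let $u\in\mathcal H_{R+r}$. The integral $\int\zeta_Sv_{S'}u_{S''}$ vanishes if some index lies in exactly one of the three sets. In the remaining cases,

$$S=A\cup B\cup D,\qquad S'=A\cup F\cup D,\qquad S''=B\cup F\cup D$$

with disjoint $A,B,D,F$. Fix the sizes $a,b,l$ of $A,B,D$, so that $a+b+l\le r$.

For fixed $D$, put $x_{AB}=\|\zeta_S\|_\infty$, $y_{AF}=\|v_{S'}\|$ and $z_{BF}=\|u_{S''}\|$. By Cauchy–Schwarz,

$$\sum_{A,B,F}x_{AB}y_{AF}z_{BF}\le|x|_2|y|_2|z|_2 .$$

Counting the ways to split each set gives

$$|z|_2^2\le(R+r)^b\|u\|^2,\qquad\sum_D|x|_2^2\le3^r\|\zeta\|_*^2,\qquad\sum_D|y|_2^2\le R^{a+l}\|v\|^2 .$$

Sum over $D$ by Cauchy–Schwarz, and then over $a,b,l$. □

Iterating the lemma gives a moment bound of hypercontractive type, and Chebyshev's inequality gives a tail bound. For $\zeta,v\in\mathcal H_r$ and $p\ge2$,

$$\|\zeta\|_p\le Cp^{r/2}\|\zeta\|_*,\qquad\int_{|\zeta|>t}v^2\le Ct^{-2}\|\zeta\|_*^2\|v\|^2.\tag{A.1}$$

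Since $|m|\le C(1+|\eta|)$, the lemma also gives the second part of (6).

The index is not bounded uniformly in $d$, so a uniform polynomial approximation of $\Lambda$ on an interval is not enough. We approximate $\Lambda$ on the spectrum of a truncated multiplication operator instead. The comparison in Step 2 below is the usual one for Galerkin approximations of unitary groups (Lubich, 2008).

**Lemma A.2.** *Let $\Psi$ be $\Lambda$ or $\Lambda'$, and let $B,\epsilon'>0$. For $0<\tau\le1$ there is an admissible map $\Psi_\tau$ of degree at most $C_{B,\epsilon'}\tau^{-\epsilon'}$ such that $\|\Psi_\tau(\zeta)-\Psi(\zeta)\|\le\tau$ for all $\zeta\in\mathcal H_r$ with $\|\zeta\|_*\le B$.*

**Proof.** Constants may depend on $B$ and on an integer $k$, which is chosen at the end.

*Step 1.* Put $g_t=e^{it\zeta}$ and let $|A|=k$. Let $\nabla_A$ be the iterated difference between the arguments $x_\alpha$ and independent uniform copies $x_\alpha'$, for $\alpha\in A$, as in Efron and Stein (1981). By Jensen's inequality,

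$$\sum_{S\supset A}\|(g_t)_S\|^2=\Big\|\prod_{\alpha\in A}(1-I_\alpha)g_t\Big\|^2\le E|\nabla_Ag_t|^2 .$$

Let $\zeta[z]$, $z\in[0,1]^A$, be the multi-affine interpolation of the $2^k$ values of $\zeta$ that occur in this difference. Summing over the partitions $\pi$ of $A$,

$$\nabla_Ag_t=\int_{[0,1]^A}e^{it\zeta[z]}\sum_\pi\prod_{D\in\pi}\big(it\,\partial_D\zeta[z]\big)\,dz .$$

Here $\partial_D\zeta[z]$ is a combination, with coefficients in $[-1,1]$, of $2^k$ values of $\zeta^D=\sum_{S\supset D}\zeta_S$. By (A.1), its $L^{2k}$ norm is at most $C\|\zeta^D\|_*$. Hölder's inequality gives

$$E|\nabla_Ag_t|^2\le C(1+|t|)^{2k}\sum_\pi\prod_{D\in\pi}\|\zeta^D\|_*^2 .$$

Now sum over $A$ and use $\sum_D\|\zeta^D\|_*^2\le2^rB^2$. This yields $\sum_S\binom{|S|}k\|(g_t)_S\|^2\le C(1+|t|)^{2k}$. Hence, for $R\ge k$,

$$\|(1-\Pi_R)g_t\|\le C(1+|t|)^kR^{-k/2}.$$

*Step 2.* Define $\mathsf Mv=\Pi_R(\zeta v)$ on $\mathcal H_R$. By Lemma A.1, multiplication by $\zeta$ on $\mathcal H_R$ has norm at most $b=CR^{r/2}$, where we take $C\ge2$. So $\mathsf M$ is self-adjoint with norm at most $b$. The function $y(t)=\Pi_Rg_t-e^{it\mathsf M}1$ satisfies

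$$y(0)=0,\qquad y'=i\mathsf My+i\Pi_R\{\zeta(1-\Pi_R)g_t\}.$$

By duality, the last term has norm at most $b\|(1-\Pi_R)g_t\|$. Since $e^{it\mathsf M}$ is unitary,

$$\|g_t-e^{it\mathsf M}1\|\le C(1+|t|)^{k+1}bR^{-k/2}.$$

*Step 3.* Let $\tilde\Psi=\Psi\,\chi(\cdot/b)$, where $\chi$ is a fixed smooth cutoff that equals one on $[-1,1]$. Each derivative of $\tilde\Psi$ has $L^1$ norm $O(b^2)$. Its Fourier transform is therefore bounded by $Cb^2(1+|t|)^{-k-3}$. Fourier inversion and Step 2 give

$$\|\tilde\Psi(\zeta)-\Psi(\mathsf M)1\|\le Cb^3R^{-k/2}.$$

By (A.1), $\|\Psi(\zeta)-\tilde\Psi(\zeta)\|\le Cb^{-k}$. Jackson's theorem gives a polynomial $p$ of degree $\lceil b^2\rceil$ within $Cb^{-k}$ of $\Psi$ on $[-b,b]$.

The map $\zeta\mapsto p(\mathsf M)1$ is admissible. It has degree at most $CR^r$ and error at most $CR^{(3r-k)/2}$. Choose $k>3r$ with $2r/(k-3r)\le\epsilon'$, and then choose $R$. □

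**Proof of Lemma 1.** We use Newton's method at increasing resolutions, in the manner of Moser (1961). Write $\theta=P_K\Lambda(\zeta)+e$, $\zeta_k=P_k\zeta$ and $\lambda=1/\sup\Lambda'$. For $k\le K$, (3) gives

$$\|P_k\{\theta-\Lambda(\zeta_k)\}\|\le Ck^{-s}+\|e\|.\tag{A.2}$$

*Step 1: a starting value.* Fix a large $k$, and let $K\ge k$ be so large that $\varrho_K\le k^{-s}$. Take $\Lambda_\tau$ from Lemma A.2 with $\tau=k^{-s}$, valid on $\{u\in V_k:\|u\|\le4L\}$. Starting from $u_0=0$, iterate

$$u_{i+1}=u_i+\lambda P_k\{\theta-\Lambda_\tau(u_i)\}.$$

Put $v_i=u_i-\zeta_k$ and $w=\int_0^1\Lambda'(\zeta_k+yv_i)\,dy$. As long as $\|v_i\|\le2L$, the function $v_{i+1}$ is within $Ck^{-s}$ of $v_i-\lambda P_k(wv_i)$.

By (3) and (A.1), the set where $|\zeta_k|\le C$ and $|v_i|\le Ck^{r/2}$ carries half of $\int v_i^2$. On this set $w\ge ck^{-r/2}$, because $\Lambda'$ is bounded below on compact sets. Since $0\le\lambda w\le1$,

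$$\|v_i-\lambda P_k(wv_i)\|^2\le\|v_i\|^2-\lambda\int wv_i^2 .$$

Hence $\|v_{i+1}\|\le(1-ck^{-r/2})\|v_i\|+Ck^{-s}$. For large $k$, this preserves $\|v_i\|\le2L$. After a number of steps depending only on $k$, it gives $\|v_i\|\le Ck^{r/2-s}$. Thus, for all large $K$, any fixed accuracy is reached by an admissible map of bounded degree.

*Step 2: one Newton step.* Let $B_1-1$ be a constant bounding all $\|\zeta_k\|_*$. Take $u\in V_k$ with $\|u\|_*\le B_1$. By (A.1), the operator $Hv=P_k\{\Lambda'(u)v\}$ on $V_k$ has spectrum in $[c,1/\lambda]$. The Newton update is

$$u+H^{-1}P_k\{\theta-\Lambda(u)\}.$$

By Taylor's formula and (A.2), it differs from $\zeta_k$ by at most $C\{\|(u-\zeta_k)^2\|+k^{-s}+\|e\|\}$. Lemma A.1 and (3) give $\|(u-\zeta_k)^2\|\le Ck^{r/2}\|u-\zeta\|^2$.

Now replace $\Lambda$ and $\Lambda'$ by the maps of Lemma A.2, with $\tau$ a small multiple of $k^{-s-r/2}$. Since $\|vv'\|\le Ck^{r/2}\|v\|\|v'\|$ on $V_k$, this changes $H$ by a small multiple of $k^{-s}$ in operator norm. Replace the inverse of the new operator $\tilde H$ by $\lambda\sum_{l\le C\log(2k)}(1-\lambda\tilde H)^l$. For any $\epsilon'>0$, the result is an admissible map $N_k$ with values in $V_k$ and degree at most $C_{\epsilon'}k^{\epsilon'}$. It satisfies

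$$\|N_k(u,\theta)-\zeta\|\le C_0\{k^{r/2}\|u-\zeta\|^2+k^{-s}+\|e\|\},\qquad C_0\ge1.\tag{A.3}$$

*Step 3: iteration.* Choose $b>1$ with $b(r+\epsilon)<r+2\epsilon$. Let $k_0$ be a large fixed power of two, and set

$$\log_2k_{i+1}=\min\{\lfloor b\log_2k_i\rfloor,\log_2K\}.$$

Step 1, followed by $P_{k_0}$, gives $u_0\in V_{k_0}$ with $\|u_0-\zeta\|\le3C_0\varrho_{k_0}$. Put $u_{i+1}=N_{k_{i+1}}(u_i,\theta)$.

Suppose $\|u_i-\zeta\|\le3C_0\varrho_{k_i}$. Then $\|u_i-\zeta_{k_i}\|_*\le Ck_i^{-\epsilon}\le1$, so (A.3) applies. For large $k_0$ we have $9C_0^2k_{i+1}^{r+\epsilon}\le k_i^{r+2\epsilon}$. Therefore $\|u_{i+1}-\zeta\|\le3C_0\varrho_{k_{i+1}}$, and the bound holds for every $i$.

Once $k_i=K$, (A.3) gives

$$\|u_{i+1}-\zeta\|\le3C_0^2K^{-\epsilon}\|u_i-\zeta\|+C_0(K^{-s}+\|e\|).$$

For large $K$, a further $\lceil2s/\epsilon\rceil$ steps yield the stated accuracy.

There are $O(\log\log K)$ steps, and $\sum_i\log k_i=O(\log K)$. The total degree is at most $C_{\epsilon'}^{O(\log\log K)}K^{O(\epsilon')}$. For small $\epsilon'$ this is at most $CK^\epsilon$. □

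The next lemma is the main point. Say that $v$ is *centred* in $x_\alpha$ if $I_\alpha v=0$. Admissible maps have the following pairing property.

**(P)** If $\theta,v_1,\dots,v_j$ are free of $x_\alpha$, then so are $\Phi(\theta)$ and $\Phi^{(j)}(\theta)[v_1,\dots,v_j]$. If instead exactly one $v_i$ is centred in $x_\alpha$, and $\theta$ and the other directions are free of it, then this derivative is centred in $x_\alpha$.

This follows by induction on the construction of $\Phi$. The projections commute with $I_\alpha$. In each term of the product rule, exactly one factor carries $v_i$.

From now on let $\theta\in V_K$ satisfy $\|\theta-P_Km\|\le K^{-s}$, and write $\varrho=\varrho_K$. Take $\Lambda_\tau$ from Lemma A.2 with $\tau=K^{-s}$, valid for $\|\zeta\|_{(s)}\le2L$. Let $J\le CK^\epsilon$ bound the degrees of $\Lambda_\tau$ and $\Phi$. Regard $T_j=\Phi^{(j)}(\theta)/j!$ as a linear map from $V_K^{\otimes j}$ to $V_K$.

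**Lemma A.3.** *For $K\ge K_0$ and $1\le j\le J$,*

$$\|T_jT_j^*\|_{\rm HS}\le\varrho^2K^{-r/2}\big(CJ^{10r+4}\varrho^{-2}K^rd^{r/2}\big)^j.$$

**Proof.** The left side is the Hilbert–Schmidt norm of the $2j$-linear form

$$\mathcal B(v_1,\dots,v_{2j})=\langle T_j[v_1,\dots,v_j],T_j[v_{j+1},\dots,v_{2j}]\rangle .$$

*Step 1: heavy sets.* Put $e=\theta-P_K\Lambda_\tau(\eta)$, so that $\|e\|\le2K^{-s}$. Define

$$w_S=L^{-2}\|\eta_S\|_{H^s}^2+\tfrac14K^{2s}\|e_S\|^2,\qquad w(A)=\sum_{S\supset A}w_S .$$

Then $\sum_Sw_S\le2$ and $\sum_Aw(A)\le2^{r+1}$. Call a nonempty set $A$ *heavy* if $w(A)>d^{-|A|/2}$. There are at most $2^{r+1}d^{l/2}$ heavy sets of size $l$.

*Step 2: amplifying the other regressors.* Let $U$ be a set of $u$ indices that contains no heavy set. Put $\rho^2=\max(1,\sqrt d/u)$, with $\rho=1$ if $u=0$. For $z\in[-\rho,\rho]^U$ define

$$f^z=\sum_Sf_S\prod_{\alpha\in S\cap U}z_\alpha,\qquad\theta(z)=P_K\Lambda_\tau(\eta^z)+e^z .$$

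Then $\theta(1,\dots,1)=\theta$. By (P), $\theta(z)$ is free of $x_\alpha$ when $z_\alpha=0$. If $\rho>1$,

$$\sum_Sw_S\prod_{\alpha\in S\cap U}z_\alpha^2\le2+\sum_{\emptyset\ne A\subset U}\rho^{2|A|}w(A)\le1+(1+1/u)^u\le4 .$$

For $\rho=1$ the same bound is immediate. So $\|\eta^z\|_{(s)}\le2L$, and $\theta(z)$ is within $5K^{-s}\le\varrho/2$ of $P_K\Lambda(\eta^z)$. Lemma 1 gives

$$\|\Phi\{\theta(z)+v\}-\eta^z\|\le C\varrho\qquad\text{for }\|v\|\le\varrho/2.\tag{A.4}$$

Take $v=(\varrho/2j)\sum_iy_iv_i$ with unit vectors $v_i$ and $y\in[-1,1]^j$. Apply Markov's inequality in each $y_i$. Since $j^j/j!\le3^j$,

$$\big\|\Phi^{(j)}\{\theta(z)\}[v_1,\dots,v_j]\big\|/j!\le M_j:=C\varrho\,(6J^2/\varrho)^j .$$

*Step 3: unpaired regressors.* Fix $S_1,\dots,S_{2j}$ and unit vectors $v_i\in V_{K,S_i}$. Consider the indices that lie in exactly one $S_i$. Choose among them a maximal disjoint family of heavy sets, with union $H$. The remaining such indices form a set $U$ containing no heavy set. Let $D$ be the set of indices that lie in at least two $S_i$. With $N=2jr$,

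$$|U|+|H|+2|D|\le N.\tag{A.5}$$

Let $q(z)$ be the value of $\mathcal B(v_1,\dots,v_{2j})$ when $\theta$ is replaced by $\theta(z)$. This is a polynomial of degree at most $2J^2$ in each $z_\alpha$, bounded by $M_j^2$ on $[-\rho,\rho]^U$. By (P), it vanishes whenever some $z_\alpha=0$. Thus $q(1,\dots,1)$ is the integral over $[0,1]^U$ of the mixed derivative in all $u=|U|$ variables. Markov's inequality gives

$$|\mathcal B(v_1,\dots,v_{2j})|^2\le M_j^4(4J^4/\rho)^{2u}\le M_j^4\big(16J^8N/\sqrt d\big)^u .$$

The squared Hilbert–Schmidt norm of this block is at most $(CK^r)^{2j-1}$ times the right side. To see this, sum over orthonormal bases in all arguments except the last.

*Step 4: counting.* Fix the sizes $u,h,l$ of $U,H,D$. There are at most $d^{u+l}$ choices of $U$ and $D$. By Step 1, there are at most $2^{(r+2)h}d^{h/2}$ choices of $H$. Given these three sets, there are at most $(N+1)^N$ tuples $(S_i)$.

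Together with Step 3, the power of $d$ is $u/2+h/2+l$. By (A.5), this is at most $N/2=jr$. Since $N\le2rJ$, summing over $u,h,l$ gives

$$\|\mathcal B\|_{\rm HS}^2\le M_j^4(CK^r)^{2j-1}(CJ^{10})^{2jr}d^{jr}.$$

Taking square roots proves the lemma. □

**Proof of Theorem 1.** The case $K<K_0$ is trivial. Otherwise $J\le n$ and $\bar\eta=\Phi(\theta)$, so part 1 follows from Lemma 1.

Substituting $Z_i=\theta+(Z_i-\theta)$ in (4) gives the decomposition of Hoeffding (1948):

$$\hat\eta-\bar\eta=\sum_{j=1}^J\binom nj^{-1}\sum_{i_1<\dots<i_j}T_j[Z_{i_1}-\theta,\dots,Z_{i_j}-\theta].$$

Let $\xi_1$ be the first term and $\xi_2$ the sum of the others. All summands are uncorrelated. By (6), the covariance of the $j$th term is at most $(Cj/n)^jT_jT_j^*$ in the positive semidefinite order. By Lemma A.3, its Hilbert–Schmidt norm is at most $\varrho^2K^{-r/2}x^j$, where

$$x=CK^{2r+(10r+7)\epsilon}d^{r/2}/n .$$

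Our choice of $\epsilon$ gives $2(10r+7)\epsilon<2s-3r/2$. Hence $x\le1/2$ for $K\ge K_0$, and

$$\|\Sigma_2\|_{\rm HS}\le2K^{-3r/2}x^2\le Cd^rK^{2s+r}/n^2 .$$

For part 2, let $\|v\|=1$ and $t=K^{-s}$. Lemma 1 gives $\|\Phi(\theta+tv)-\Phi(\theta)\|\le Ct$. By (A.4) and Markov's inequality, the second derivative along this segment is at most $CJ^4/\varrho$. Thus $\|T_1v\|\le C+CtJ^4/\varrho\le C$, because $s>r/2+5\epsilon$.

Finally, the covariance of $\xi_1$ has operator norm at most $C/n$ and rank at most $C(dK)^r$. Together with part 3, this gives (5). □

In the next two proofs, $n$ denotes the size of one half of the sample, which affects only constants. If no $K\ge K_0$ is allowed, the bounds on the estimation error are trivial. Otherwise $K^{-s}$ has the order of the claimed rate. Write $\xi'=\hat\eta'-\bar\eta$ and $\xi''=\hat\eta''-\bar\eta$. We use the elementary bound

$$\big|(a^2+x+y)_+^{1/2}-a\big|\le|x|/a+|y|^{1/2},\tag{A.6}$$

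in which $x=0$ and the first term is omitted when $a=0$.

**Proof of Theorem 2.** Apply (A.6) with

$$a=\|Q\bar\eta\|,\qquad x=\langle Q\bar\eta,\xi'+\xi''\rangle,\qquad y=\langle\xi',Q\xi''\rangle .$$

We have $Ex^2\le2a^2\|\Sigma\|_{\rm op}$ and $Ey^2=\operatorname{tr}(Q\Sigma Q\Sigma)\le\|\Sigma\|_{\rm HS}^2$. By (5), $\|\Sigma\|_{\rm HS}\le CK^{-2s}$. Also $|a-\|Q\eta\||\le CK^{-s}$. This proves the risk bound. The statements about the test follow from Chebyshev's inequality. □

**Lemma A.4.** *Let $n\ge d^{(r+1)/2}K^{2r}$. Let $\mathcal V$ be a set of at most $2^d$ points in the unit ball of $V_K$, spanning a space of dimension at most $d^2$. Then*

$$E\max_{v\in\mathcal V}\Big|\Big\langle n^{-1}\sum_iZ_i-\theta,v\Big\rangle\Big|\le C\sqrt{d/n}.$$

**Proof.** We have $\langle Z,v\rangle=\tilde Yv(X)$, where $\tilde Y=Y/\varphi(X)$ has bounded moments of every order. Let $F^2$ be the sum of the squares of an orthonormal basis of the span. Then $|v|\le F$ for $v\in\mathcal V$. By (3) and (A.1), $\|F\|_p\le C_p\,dK^{r/2}$.

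Put $t=n^{1/36}$ and

$$\mathcal E=\{|\tilde Y|\le t,\ F(X)\le t\,dK^{r/2}\}.$$

The probability of $\mathcal E^c$ is smaller than any power of $1/n$, so $E\{|\tilde Y|F(X)1_{\mathcal E^c}\}\le C/n$. It therefore suffices to treat $b_v=\tilde Yv(X)1_{\mathcal E}$.

By (A.1), $P\{|v(X)|>K^{r/2}y\}\le C\exp(-cy^{2/r})$. On $\mathcal E$, only $y\le td$ can occur, and there $y^{2/r}\ge y/(td^{1-2/r})$. Hence

$$P(|b_v|>x)\le Ce^{-cx/B},\qquad B=t^2K^{r/2}d^{1-2/r}.$$

Split the $p$th moment at $|b_v|=tB$. Use $Eb_v^2\le C$ below this level and Cauchy–Schwarz above it. This gives $E|b_v|^p\le Cp!\,(CtB)^{p-2}$ for all integers $p\ge2$.

Under this moment condition, Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2) bounds the expected maximum of $2^d$ absolute centred averages by $C\{\sqrt{d/n}+tBd/n\}$. Finally,

$$(tB)^2d=n^{1/6}K^rd^{3-4/r}\le n,$$

since $3-4/r\le5(r+1)/12$ for every integer $r\ge2$. □

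**Proof of Theorem 3.** Let $Q_{\alpha\beta}$ project onto the components with $S\supset\{\alpha,\beta\}$. Let $Q_{\mathcal A}$ be the sum of these projections over the pairs separated by $\mathcal A$, and write $Q_A$ when $\mathcal A=\{A,A^c\}$. On $\mathcal H_r$, all these operators are positive and have norm at most $\binom r2$. Also $\Delta(\mathcal A)^2=\langle\eta,Q_{\mathcal A}\eta\rangle$. Replacing $\eta$ by $\bar\eta$ changes $\Delta$ by at most $CK^{-s}$.

Our choice of $K$ gives

$$d/n\le K^{-2s},\qquad d\|\Sigma_2\|_{\rm HS}\le CK^{-2s},\qquad \frac dn\,E\|\xi'\|^2\le\frac{Cd(dK)^r}{n^2}\le CK^{-4s}.\tag{A.7}$$

For fixed $w\in V_K$, the vectors $T_1^*Q_Aw$ span a space of dimension at most $d^2$. Lemma A.4 therefore gives, with $0/0=0$,

$$E\max_A\frac{|\langle Q_Aw,\xi_1\rangle|}{\|Q_Aw\|}\le C\sqrt{d/n}.\tag{A.8}$$

*Linear term.* Let $\Pi$ project onto the span of the $Q_{\alpha\beta}\bar\eta$. Then $E\|\Pi\xi_2\|^2=\operatorname{tr}(\Pi\Sigma_2)\le d\|\Sigma_2\|_{\rm HS}$. Combining this with (A.7) and (A.8),

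$$E\max_A\frac{|\langle Q_A\bar\eta,\xi'+\xi''\rangle|}{\|Q_A\bar\eta\|}\le CK^{-s}.$$

*Quadratic term.* Write

$$\langle\xi',Q_A\xi''\rangle=\langle\xi_1',Q_A\xi''\rangle+\langle\xi_2',Q_A\xi_1''\rangle+\langle\xi_2',Q_A\xi_2''\rangle .$$

For the first two terms, condition on the other half of the sample and apply (A.8). By (A.7), their expected absolute maxima are at most $CK^{-2s}$.

The third term is at most $d\{\sum_{\alpha<\beta}\langle\xi_2',Q_{\alpha\beta}\xi_2''\rangle^2\}^{1/2}$ in absolute value. With independent random signs, the operator $\tilde Q=\sum_{\alpha<\beta}\pm Q_{\alpha\beta}$ has norm at most $\binom r2$. Hence

$$\sum_{\alpha<\beta}E\langle\xi_2',Q_{\alpha\beta}\xi_2''\rangle^2=E\langle\xi_2',\tilde Q\xi_2''\rangle^2\le C\|\Sigma_2\|_{\rm HS}^2 .$$

So the third term also contributes at most $CK^{-2s}$.

*General partitions.* We have $Q_{\mathcal A}=2E_AQ_A$, where $A$ is a uniformly random union of blocks of $\mathcal A$. By Jensen's inequality, $E_A\|Q_A\bar\eta\|\le C\langle\bar\eta,Q_{\mathcal A}\bar\eta\rangle^{1/2}$. Both bounds thus extend to all partitions, and (A.6) proves (7).

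*Recovery.* Let $\mathcal D$ be the maximum in (7). The true partition has $\Delta=0$, so $\Delta(\hat{\mathcal A})\le2\mathcal D$. The partition $\hat{\mathcal A}$ cuts each true group into pieces. Keep one largest piece of each group, and let $b$ count the remaining regressors. Each other piece is at most half of its group, so cohesion gives

$$\gamma^2b/d\le2\Delta(\hat{\mathcal A})^2\le8\mathcal D^2 .$$

If $b<\kappa d$, each of the $q$ estimated blocks contains exactly one kept piece, and at most $b$ regressors are misplaced. In every case, the misplaced fraction is at most

$$\min\{1,b/(\kappa d)\}\le\sqrt8\,\mathcal D/(\gamma\sqrt\kappa).\qquad\square$$

**Proof of Lemma 2 and Corollary 1.** Each $h_\alpha$ is the empirical distribution function of $n$ uniform variables. Put $t_\alpha=\sup_u|h_\alpha(u)-u|$ and $t^2=\sum_\alpha t_\alpha^2$. Then $Et^2\le Cd/n$, so we may assume that $t\le1$ is as small as required.

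A centred univariate basis function $e$ is piecewise Lipschitz. Hence $e\circ h_\alpha-e$ is the sum of a constant of size at most $C_Kt_\alpha$ and a bounded centred function of norm at most $C_Kt_\alpha^{1/2}$.

Multiply out the tensor products. The $S$-component of $v\circ h$ is then a sum over sets $A$ disjoint from $S$. The term indexed by $A$ has supremum norm at most $C_K\|v_{S\cup A}\|\prod_{\alpha\in A}t_\alpha$. The term with $A=\emptyset$ is within $C_Kt^{1/2}\|v_S\|$ of $v_S$ in $L^2$. Since $\sum_{A\ne\emptyset}\prod_{\alpha\in A}t_\alpha^2\le2t^2$, Cauchy–Schwarz gives

$$\|v\circ h\|_*\le C_K\|v\|,\qquad\|v\circ h-v\|\le C_Kt^{1/2}\|v\|.$$

This proves Lemma 2.

Now condition on $h$. By Lemmas 2 and A.1, (6) holds, so Theorem 1 applies. Lemma A.4 holds with a constant depending on $K$, by the same proof applied to the functions $v\circ h$. The proofs of Theorems 2 and 3 then bound the expected errors by

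$$CK^{-s}+C_K(d^{r/2}/n)^{1/2}\qquad\text{and}\qquad CK^{-s}+C_K(d^{(r+1)/2}/n)^{1/2}.$$

Choose first $K$ and then $C_\tau$, and apply Markov's probability inequality. □

For the lower bounds, write $\mathrm{KL}$ for Kullback–Leibler divergence. We use the inequality $W_2^2(\pi,\pi_0)\le2\,\mathrm{KL}(\pi\|\pi_0)$ of Talagrand (1996). Here $\pi_0$ is a standard Gaussian law and $W_2$ is the quadratic Wasserstein distance.

**Lemma A.5.** *Let $\omega\sim\pi_0=N(0,I_N)$ and $\bar P=EP_\omega$. If $\mathrm{KL}(P_\omega\|P_{\omega'})\le b|\omega-\omega'|^2$ for all $\omega,\omega'$, then*

$$\mathrm{KL}(EP_\omega^n\,\|\,\bar P^n)\le2n^2b^2N .$$

**Proof.** Let $\pi_i$ be the posterior after $i$ observations. By the chain rule, the divergence equals $\sum_{i<n}E\,\mathrm{KL}(\int P_\omega\,d\pi_i\,\|\,\bar P)$. By joint convexity and Talagrand's inequality,

$$\mathrm{KL}\Big(\int P_\omega\,d\pi_i\,\Big\|\,\bar P\Big)\le bW_2^2(\pi_i,\pi_0)\le2b\,\mathrm{KL}(\pi_i\|\pi_0).$$

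The expectation of the last divergence is the mutual information between $\omega$ and $i$ observations. It is at most $i\,E\,\mathrm{KL}(P_\omega\|P_{\omega'})\le2ibN$, where $\omega'$ is an independent copy. Sum over $i$. □

**Proof of Theorem 4.** Let $Y=\Lambda\{\eta(X)\}+N(0,1)$, or let $Y$ be binary in the logit and probit cases. In each case, the divergence between single observations is at most $C\|\eta-\eta'\|^2$.

Take a family $\mathcal F$ of $r$-element sets and an integer $K$. Form the $N=|\mathcal F|(2K)^r$ products, over $\alpha\in S$ with $S\in\mathcal F$, of the functions $\sqrt2\cos(2\pi kx_\alpha)$ and $\sqrt2\sin(2\pi kx_\alpha)$, $1\le k\le K$. Call these products $e_a$, and put

$$\eta_\omega=\gamma N^{-1/2}\sum_a\omega_ae_a,\qquad\gamma=c_1K^{-s},\qquad\omega\sim N(0,I_N).$$

With probability at least $1-C/N$, we have $\gamma/2\le\|\eta_\omega\|\le2\gamma$. Since $\|\eta_\omega\|_{(s)}\le CK^s\|\eta_\omega\|$, (A2) then holds for small $c_1$.

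Because $\sum_ae_a^2\equiv N$, the value $\eta_\omega(x)$ is $N(0,\gamma^2)$ for every $x$. So $\bar P$ does not depend on $\mathcal F$, and under it $Y$ is independent of $X$. For small $c_1$, the law $\bar P$ belongs to the model and has a constant index. Lemma A.5 gives

$$\mathrm{KL}(EP_\omega^n\,\|\,\bar P^n)\le Cn^2\gamma^4/N.\tag{A.9}$$

Below, $K_1$ is a large fixed integer.

*Part 1.* Let $\mathcal F$ consist of the $r$-sets that meet at least two groups. Then $|\mathcal F|\ge\binom dr/3$, and $\eta_\omega$ is orthogonal to the null space. Take $K=K_1\lceil\delta_n^{-1/s}\rceil$. The bound (A.9) is then at most $Cc_1^4$. Pinsker's inequality gives the claim.

*Part 2.* Draw the two groups uniformly among the splits of the stated sizes. Let $\mathcal F$ consist of the $r$-sets that lie inside one group, and take $K=K_1\lceil\tilde\delta_n^{-1/s}\rceil$.

We first check cohesion. Let $B$ be at most half of a group. At least $c|B|N/d\ge c|B|d$ coefficients belong to sets that meet both $B$ and the rest of that group. Use $P(\chi_l^2<l/2)\le e^{-l/16}$ and a union bound over $B$. Both groups are then $c\gamma$-cohesive with probability tending to one as $d\to\infty$.

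Since $\bar P$ is the same for all splits, (A.9) bounds the mutual information between the split and the data by $\mathcal I=Cc_1^4d$. By Hoeffding's inequality, any fixed guess misplaces fewer than $d/4$ regressors with prior probability at most $p_0=2(d+1)e^{-d/8}$. Fano's inequality bounds the probability of such success by

$$(\mathcal I+\log2)/\log(1/p_0).$$

For small $c_1$ and large $d$, this is at most $1/4$. Discarding the draws that violate (A2) or cohesion proves the first claim.

For $d\ge d_0$, the second claim follows from the first, because the recovery argument in Theorem 3 applies to any estimator of $\Delta$. For $d<d_0$, it follows from part 1, since then $\tilde\delta_n\asymp\delta_n$.

*Part 3.* Use the prior of part 2 with $K=K_1$ and a fixed split that puts $1,2,3$ in one group. Under the null hypothesis, delete the sets containing $\{1,2\}$. Under the alternative, delete those containing $\{1,3\}$. The cohesion argument is unaffected for large $d$.

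Condition on the coefficients common to both priors. Each prior has $N'\asymp N/d^2$ further coefficients, and they add a $N(0,\gamma^2N'/N)$ variable to the index at every $x$. The two one-observation mixtures therefore agree. By Lemma A.5, each sample mixture has divergence at most

$$Cn^2\gamma^4N'/N^2=O(n^2/d^{r+2})\to0$$

from the same product law. Under the alternative, $W_{12}\ge\gamma^2N'/(2N)\ge c/d^2$ with probability at least $1-C/K_1^r$. This proves the claim.

*Part 4.* Let $\mathcal F$ contain all $r$-sets, let $\omega\in\{-1,1\}^N$, and take $K=\lceil(n/d^r)^{1/(2s+r)}\rceil$. Neighbouring vertices have sample divergence at most $Cn\gamma^2/N\le Cc_1^2$. By Assouad's lemma (Tsybakov, 2009), any estimator then gets a fixed fraction of the signs wrong in expectation, under some $\omega$. Its expected $L^2$ error is therefore at least $c\gamma$. □
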